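# A SHORT CONVERGENCE PROOF FOR FEDERATED MULTI-OBJECTIVE PREFERENCE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedMOPA aligns a language model with the preferences of several clients by sampling a preference vector and then training three parameter blocks in turn. We give a short, self-contained proof of its convergence theorem. The proof treats a whole round as one inexact gradient step, so it needs one drift bound and one descent inequality. We recover the original bound, with its constants, whenever clients take $I\ge2$ local steps per block. For $I=1$ we recover it when its free constant $M$ is at least 3, and otherwise after enlarging a numerical constant. A counterexample shows that some enlargement is unavoidable at the original learning rate. The same proof gives the explicit rate $\sqrt{96LIDG^2/T}$ for every $I$. This is stronger than the original bound for $I\ge2$, which does not tend to zero.

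## 1 INTRODUCTION

Human preferences conflict, and the data recording them are often held by parties who cannot share them. FedMOPA (Anonymous, n.d.) trains one preference-conditioned model in this setting. Its main theorem bounds the average squared gradient of the expected scalarized loss.

The original proof derives descent inequalities for each client and block, treats local and communication steps separately, and then transfers the result to the global objective. The transfer uses an extra supposition, introduced after its Eq. (21), that the sampled objective equals its mean up to $o_p(1)$. This leads to our question: *Can the bound be obtained from a single descent inequality for the global objective?*

There are three obstacles:

- **Challenge 1: Partial Updates.** A step moves one block, while the theorem concerns the full gradient.
- **Challenge 2: Client Drift.** Clients evaluate gradients at different points.
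- **Challenge 3: A Reused Preference Vector.** Within a round, the iterates depend on the sampled preference, so later steps are biased for the global objective.

We handle all three by measuring from the start of the round. There the clients agree, the preference is independent of the model, and the three partial gradients add up to the full gradient.

Our contributions are the following:

- We give a short proof of the FedMOPA bound (Theorem 1), with a correction to its constant when $I=1$ and $M<3$. It uses neither the variance assumption nor the $o_p(1)$ supposition.
- We obtain a bound for every learning rate (Theorem 2), and hence an $O(1/\sqrt T)$ rate with constants independent of $T$.
- We show that a correction is needed at the original learning rate, and identify the asymptotically sharp constant for $I=1$ (Proposition 1).

## 2 PRELIMINARIES

We use two elementary inequalities.

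### 2.1 SMOOTH FUNCTIONS

If $\nabla F$ is $L$-Lipschitz, integration along a segment gives

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

### 2.2 BLOCK SUMS

Split $\mathbb R^d$ into three coordinate blocks. Let $(P_t)$ be a list of $3I$ block projections in which each block occurs $I$ times, so that $\sum_tP_tv=I\cdot v$. If random vectors $w_t$ satisfy $\mathbb E\|w_t\|^2\le\rho^2$, then

$$\mathbb E\Big\|\sum_tP_tw_t\Big\|^2\le I\sum_t\mathbb E\|w_t\|^2\le3I^2\rho^2. \tag{2}$$

This is Pythagoras across blocks and Cauchy–Schwarz within each block. It requires no independence and also holds for conditional expectations.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $\theta=(\mathbf B,\boldsymbol\varphi,\mathbf A)\in\mathbb R^d$ collect the three trainable blocks. Given a preference vector $\alpha$ in the simplex $\Delta_{k-1}$, client $i$ has loss $\mathcal L_i(\theta;\alpha)$. In FedMOPA this is the direct preference optimization (DPO) loss of the model with weights $\theta_0+s\mathbf B\mathbf W_{\boldsymbol\varphi}(\alpha)\mathbf A$, but its form plays no role here. The objective, assumed finite, is

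$$F(\theta)=\mathbb E_\alpha\sum_{i=1}^k\alpha_i\mathcal L_i(\theta;\alpha),$$

where $\alpha$ has any fixed distribution on the simplex.

Gradients and smoothness refer to the trainable parameters. The original proof uses them in the same way when it substitutes the parameter update into its Eq. (7).

### 3.2 TRAINING

Training starts at $\theta^{(0)}$ and runs for $C$ rounds. Each round begins with a fresh, independent draw of $\alpha$ and has three phases, one per block. In a phase, every client starts from the server's model and takes $I$ steps

$$\theta_i^{(t+1)}=\theta_i^{(t)}-\eta P_tg_i^t,\qquad g_i^t=\nabla\mathcal L_i(\theta_i^{(t)};\alpha,\xi_{i,t}).$$

Here $P_t$ projects onto the active block. The sample $\xi_{i,t}$ is fresh, so $g_i^t$ has conditional mean $\nabla\mathcal L_i(\theta_i^{(t)};\alpha)$. At the end of the phase, all client models are replaced by their $\alpha$-weighted average.

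Each client takes $T=3IC$ steps in total. The global model $\theta^{(t)}=\sum_i\alpha_i\theta_i^{(t)}$ satisfies

$$\theta^{(t+1)}=\theta^{(t)}-\eta P_t\sum_i\alpha_ig_i^t. \tag{3}$$

Our bounds hold with the same proof if the gradient at time $t$ is instead measured at the server's most recent model.

## 4 CONVERGENCE ANALYSIS

We keep the numbering of the original assumptions.

**Assumption 1.** *For all $i$ and $\alpha$, the gradient $\nabla\mathcal L_i(\cdot\,;\alpha)$ is $L$-Lipschitz.*

**Assumption 2.** *Each block of client $i$'s stochastic gradient has variance at most $\epsilon_i^2$.*

**Assumption 3.** *The second moments are uniformly bounded: $\mathbb E_\xi\|\nabla\mathcal L_i(\theta;\alpha,\xi)\|^2\le G^2$ for all $i,\theta,\alpha$.*

Assumption 2 will not be used. The original paper calls the bound in Assumption 3 uniform but displays it only at the client iterates. Section 5.2 treats that narrower reading.

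Let $D>0$ satisfy $\mathcal L_i(\theta^{(0)};\alpha)-\inf_\theta\mathcal L_i(\theta;\alpha)\le D$ for all $i$ and $\alpha$, and write

$$S=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^{(t)})\|^2.$$

**Theorem 1.** *Suppose Assumptions 1 and 3 hold. Let $\eta=\sqrt{2D/(LMG^2T)}$, where*

$$36(L^3I^2DMG^2+1)<K,\qquad \eta(I-\tfrac12)+(I-1)/L<M\eta. \tag{4}$$

*If $I=1$ and $M<3$, take also $K\ge2(\frac32+\frac8M)^2$. Then*

$$S\le\sqrt{\frac{KLMDG^2}{T}}. \tag{5}$$

Conditions (4) and the bound (5) are those of the original theorem, and $\eta$ is the learning rate chosen in its proof. The sentence about $I=1$ is our correction. Since (4) forces $M>1/2$, any $K\ge613$ meets it.

Theorem 1 follows from a bound valid for every learning rate.

**Theorem 2.** *Under Assumptions 1 and 3, for every $I\ge1$ and $\eta>0$,*

$$S\le\min\Big\{G^2,\ \frac{3D}{\eta T}+8L\eta IG^2\Big\}. \tag{6}$$

*In particular, $\eta=\sqrt{3D/(8LIG^2T)}$ gives $S\le\sqrt{96LIDG^2/T}$.*

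Both theorems are proved in Appendix A.1. For $I\ge2$, condition (4) forces $M>(I-1)^2G^2T/(2LD)$, and the right side of (5) exceeds $G^2$. Convergence in that case therefore comes from Theorem 2.

## 5 SHARPNESS

This section examines the hypotheses. It is not needed to prove either theorem.

### 5.1 THE CONSTANT FOR ONE LOCAL STEP

**Proposition 1.** *Let $I=1$. Fix $L,D,G,M,K$ satisfying (4), and put $K_*=2(\frac32+\frac3{2M})^2$.*

*(a) Under Assumptions 1 and 3, the learning rate $\sqrt{2D/(LG^2T)}$ gives (5) for all sufficiently large $T$. The learning rate of Theorem 1 does so if $K>K_*$.*

*(b) Let $L=G=1$, $D<1/2$ and $K<K_*$. For every sufficiently large $T=3C$, some instance satisfies Assumptions 1–3 but violates (5) at the learning rate of Theorem 1.*

The proof is in Appendix A.2. For example, $L=G=1$, $D=1/50$, $M=0.51$ and $K=37$ satisfy (4), while $K_*>39$. Thus the uncorrected theorem, at its own learning rate, does not follow from its assumptions. The counterexample uses general smooth losses, not DPO losses.

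For $I=1$ and $M<3$, we do not determine the best constant at every finite $T$. Nor do we decide whether another learning rate restores the uncorrected constant below the threshold in part (a).

### 5.2 THE GRADIENT BOUND

Suppose Assumption 3 is granted only at the client iterates $\theta_i^{(t)}$ with $t<T$, conditionally on the past and the current preference. Then Theorem 1 still holds whenever $L\eta I\le1/100$.

Indeed, inequalities (7)–(10) below remain valid, and $u\le G$ because every round starts at a client iterate with a fresh preference. Squaring (10) gives $S\le2G^2$. Together with (9), it also gives the second bound in (6), since $\frac92+2\sqrt3+\frac3{100}<8$. These two bounds suffice for the deduction of Theorem 1.

Without a restriction on $\eta$, the narrower reading makes (5) false, because the last iterate is uncontrolled. Take one client with loss $\|\theta\|^2/2$, exact gradients and $\theta^{(0)}=(0,0,G)$. Set $I=L=D=1$, $T=M=3$ and $K=37$. As $G\to0$, we have $S\to2/27$, while the right side of (5) tends to zero.

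## 6 RELATED WORK

The algorithm and the bound (5) are due to Anonymous (n.d.), whose argument is the only earlier proof of that bound known to us. Our tools are established ones. Telescoping a descent inequality is the standard analysis of nonconvex stochastic gradient descent (Ghadimi & Lan, 2013). Bounding drift by second moments appears in Stich (2019) and Yu et al. (2019), and Karimireddy et al. (2020) measure drift from the start of a round. Bertsekas & Tsitsiklis (2000) treat a cycle of incremental updates as a gradient step with error. Xu & Yin (2015) analyze cyclic block stochastic gradients through a bias proportional to the step size.

Among low-rank methods, the closest are RoLoRA (Chen et al., 2025) and ADF-LoRA (Wang et al., 2025). They study two alternating blocks with fixed aggregation weights and no sampled preference. Our contribution is to show that one round-level estimate handles the blocks, the local steps and the sampled preference together.

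## 7 CONCLUSION

In expectation, a round of FedMOPA is a gradient step of size $\eta I$ on the global objective, with error at most $3L\eta^2I^2G$. This yields the convergence theorem, with one corrected constant, and an explicit $O(1/\sqrt T)$ rate for every number of local steps. The guarantee concerns stationarity of $F$. Recovering the Pareto front would require further assumptions.

## REFERENCES

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under double-blind review, n.d.

Dimitri P. Bertsekas and John N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

Shuangyi Chen, Yuanxin Guo, Yue Ju, Hardik Dalal, Zhongwen Zhu, and Ashish Khisti. Robust federated finetuning of LLMs via alternating optimization of LoRA. In *Advances in Neural Information Processing Systems*, 2025.

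Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning*, 2020.

Sebastian U. Stich. Local SGD converges fast and communicates little. In *International Conference on Learning Representations*, 2019.

Xiaoyu Wang, Xiaotian Li, Zhixiang Zhou, Chen Li, and Yong Liu. ADF-LoRA: Alternating low-rank aggregation for decentralized federated fine-tuning. *arXiv preprint arXiv:2511.18291*, 2025.

Yangyang Xu and Wotao Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 25(3), 2015.

Hao Yu, Sen Yang, and Shenghuo Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI Conference on Artificial Intelligence*, 2019.

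## A APPENDIX

### A.1 PROOF OF THEOREMS 1 AND 2

*Proof of Theorem 2.* Assumption 3 and Jensen's inequality give $\|\nabla\mathcal L_i\|\le G$, so we may differentiate under $\mathbb E_\alpha$. Hence $\nabla F$ is $L$-Lipschitz and $\|\nabla F\|\le G$, which proves $S\le G^2$. Also, $F(\theta^{(0)})-\inf F\le D$.

Put $\gamma=\eta I$ and $x_c=\theta^{(3Ic)}$. Fix the round from $x_c$ to $x_{c+1}$, and let $\sum_t$ run over its steps. Let $\mathbb E_c$ condition on everything before its preference $\alpha$ is drawn.

**Drift.** Every client or global iterate $z$ of the round, including $x_{c+1}$, has the form $x_c-\eta\sum_tP_tw_t$. Here $w_t$ is $\sum_j\alpha_jg_j^t$ for an averaged step, $g_i^t$ for a local step not yet averaged, and $0$ for a step not yet taken. In each case, Assumption 3 and convexity give $\mathbb E_c[\|w_t\|^2\mid\alpha]\le G^2$. By (2),

$$\mathbb E_c\big[\|z-x_c\|^2\mid\alpha\big]\le3\gamma^2G^2. \tag{7}$$

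**Mean step.** Since $\alpha$ is fresh, $\mathbb E_c\sum_i\alpha_i\nabla\mathcal L_i(x_c;\alpha)=\nabla F(x_c)$. Sum (3) over the round and replace each $g_i^t$ by its conditional mean. Using $\sum_tP_tv=I\cdot v$, we get

$$\mathbb E_c[x_{c+1}-x_c]=-\gamma\nabla F(x_c)-\eta\,\mathbb E_c\sum_tP_t\delta_t, \tag{8}$$

where $\delta_t=\sum_i\alpha_i[\nabla\mathcal L_i(\theta_i^{(t)};\alpha)-\nabla\mathcal L_i(x_c;\alpha)]$. Convexity, Assumption 1 and (7) give $\mathbb E_c\|\delta_t\|^2\le3L^2\gamma^2G^2$. By (2) and Jensen's inequality, the last term of (8) has norm at most $3L\gamma^2G$.

**Descent.** Substituting (7) and (8) into (1) gives

$$\mathbb E_cF(x_{c+1})\le F(x_c)-\gamma\|\nabla F(x_c)\|^2+3L\gamma^2G\|\nabla F(x_c)\|+\tfrac32L\gamma^2G^2.$$

Let $u=\big(\frac1C\sum_{c=0}^{C-1}\mathbb E\|\nabla F(x_c)\|^2\big)^{1/2}$. Take expectations, sum over $c$, and divide by $\gamma C=\eta T/3$. By Cauchy–Schwarz,

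$$u^2\le\frac{3D}{\eta T}+\tfrac32L\gamma G^2+3L\gamma Gu. \tag{9}$$

Now compare each $\theta^{(t)}$, for $3Ic<t\le3I(c+1)$, with $x_c$. Smoothness, (7) and the triangle inequality in mean square give

$$\sqrt S\le u+\sqrt3L\gamma G. \tag{10}$$

Both $u$ and $\sqrt S$ are at most $G$, so $S-u^2=(\sqrt S-u)(\sqrt S+u)\le2\sqrt3L\gamma G^2$. Adding this to (9) proves (6), because $\frac32+3+2\sqrt3<8$. □

*Proof of Theorem 1.* The choice of $\eta$ means that $D/(\eta T)=\frac12LM\eta G^2$. The right side of (5) therefore equals $\sqrt{K/2}\,LM\eta G^2$.

If $I\ge2$, then (4) gives $LM\eta>1$ and $K>36$. This quantity then exceeds $4G^2$, and (5) follows from (6).

If $I=1$, then (6) gives $S\le(\frac32+\frac8M)LM\eta G^2$. For $M\ge3$ we have $\frac32+\frac8M\le\frac{25}6<\sqrt{18}<\sqrt{K/2}$. For $M<3$, the inequality $\frac32+\frac8M\le\sqrt{K/2}$ holds by the choice of $K$. □

### A.2 PROOF OF PROPOSITION 1

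*Proof of (a).* Put $R=3D/(\eta T)+\frac32L\eta G^2$. Inequality (9) gives $u\le\sqrt R+3L\eta G$, so (10) gives $\sqrt S\le\sqrt R+5L\eta G$. For either learning rate, both $R$ and $\eta$ are of order $T^{-1/2}$. Hence $S\le(1+o(1))R$.

For the first learning rate, $R=\sqrt{18LDG^2/T}$, and (4) gives $KM>18$. For the second, $R=\sqrt{K_*LMDG^2/T}$. Both claims follow. □

*Proof of (b).* Take one client and three scalar blocks, and let $e_t$ be the coordinate vector active at step $t$. The loss is

$$f(\theta)=\begin{cases}\|\theta\|^2/2,&\|\theta\|\le1,\\ \|\theta\|-1/2,&\|\theta\|>1.\end{cases}$$

Its gradient is the projection onto the unit ball, so it is 1-Lipschitz and has norm at most 1. Choose $\|\theta^{(0)}\|^2=2D$, and let $T$ be large enough that $\eta<1$.

**The noise.** We place all the noise in the active coordinate. Build a binary tree of depth $T$ rooted at $\theta^{(0)}$. A node $\theta$ at depth $t<T$ has children

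$$\theta-\eta(P_t\theta\pm\sigma_\theta e_t),\qquad (1-\eta)(1-\|\theta\|^2)<\sigma_\theta^2<1-\|\theta\|^2.$$

Each child is a convex combination of $\theta$ and $\theta-P_t\theta\mp\sigma_\theta e_t$, so all nodes lie in the open unit ball. Choose the numbers $\sigma_\theta>0$ one at a time, avoiding finitely many values, so that all nodes are distinct.

For the non-leaf nodes, choose smooth cutoffs $0\le\chi_\theta\le1$ with $\chi_\theta(\theta)=1$. Take their supports to be disjoint compact sets on which $\|x\|^2+\sigma_\theta^2<1$. Writing $t(\theta)$ for the depth of $\theta$, define

$$n(x)=\frac1N\sum_\theta\chi_\theta(x)\sin\big(N\sigma_\theta\langle e_{t(\theta)},x-\theta\rangle\big).$$

Then $\nabla n(\theta)=\sigma_\theta e_{t(\theta)}$, and $\|\nabla n\|\le\sigma_\theta+\|\nabla\chi_\theta\|/N$ on the support of $\chi_\theta$. For large $N$, therefore, $\|\nabla f\|^2+\|\nabla n\|^2\le1$ everywhere.

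Let the dataset consist of two equally likely samples with losses $f+n$ and $f-n$. Assumptions 1–3 hold with $L=G=\epsilon_1=1$, and the algorithm follows a uniformly random path down the tree.

**The lower bound.** Put $m_t=\mathbb E\|\theta^{(t)}\|^2$ and $b_t=\mathbb E\|P_t\theta^{(t)}\|^2$, so that $S=\frac1T\sum_{t=1}^Tm_t$. Expanding the update gives

$$m_{t+1}\ge m_t-2\eta b_t+\eta^2(1-\eta-m_t). \tag{11}$$

An update takes a coordinate's second moment $q$ to at most $(1-\eta)q+\eta^2$. Hence $m_T\le3\big((1-\eta)^{T/3}+\eta\big)\to0$. Also $S\to0$ by Theorem 2, and $m_0=2D=M\eta^2T$. Summing (11) now yields

$$\frac1T\sum_{t=0}^{T-1}b_t\ge\big(M+1-o(1)\big)\frac\eta2.$$

A coordinate does not move until it is active, so $m_t=b_t+b_{t+1}+b_{t+2}$ for $t\le T-3$. Since $b_t\le1$, it follows that $TS\ge3\sum_{t=0}^{T-1}b_t-9$. Finally, $1/T=o(\eta)$, so

$$S\ge\big(\tfrac32(M+1)-o(1)\big)\eta=\big(\sqrt{K_*/2}-o(1)\big)M\eta.$$

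For large $T$ this exceeds $\sqrt{K/2}\,M\eta$, which is the right side of (5). □

Requiring $\epsilon_1$ to be small does not remove the counterexample. Multiplying the losses and $L,D,G,\epsilon_1$ by $\lambda\in(0,1)$ divides $\eta$ by $\lambda$. This preserves the iterates and (4), and multiplies both sides of (5) by $\lambda^2$.
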